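\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\cL}{{\mathcal L}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\M}{{\mathbb M}}
\newcommand{\V}{{\mathbb V}}
\newcommand{\pn}[1]{{\mathbb P}^{#1}}
\DeclareMathOperator{\G}{Grass}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\row}{rowsp}
\DeclareMathOperator{\sgn}{sgn}

\title{Pole Placement under Arbitrary Linear Constraints:\\
  A Hook Length Formula\\ up to the van der Waerden Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

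\begin{abstract}
  Let $\cL$ be a $d$-dimensional space of complex $m\times n$
  matrices. The degree of its closure in the Grassmannian counts, in
  the critical dimension, the feedback laws in $\cL$ which assign
  generic poles to a generic system. We attach to every $\cL$
  positive rational numbers $h_1,\ldots,h_d$ and show that this
  degree lies between $d!/(h_1\cdots h_d)$ and $d^d/(h_1\cdots h_d)$.
  Both constants are optimal for every $d$, and we find all spaces
  which attain the lower bound. In particular a semistable
  $n$-dimensional space of $n\times n$ matrices has degree at least
  $n!$, with equality only if it is equivalent to the space of
  diagonal matrices. For spaces given by a rational basis the degree
  is approximated within a factor $e^d$ in deterministic polynomial
  time.
\end{abstract}

\section{Introduction and motivating examples}

Let $\M$ be the space of complex $m\times n$ matrices and let
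$\cL\subset\M$ be a linear subspace of dimension $d\geq 1$. Applying
a feedback law $u_t=Fx_t$ to a system
\begin{equation}\label{system}
  Ex_{t+1}+Ax_t+Hu_{t+1}+Bu_t=0,\qquad x_t\in\C^n,\ u_t\in\C^m,
\end{equation}
moves its poles to the roots of $\det[s(E+HF)+(A+BF)]$. Kim,
Rosenthal and Wang~\cite{KRW} studied the assignment of these poles
under the constraint $F\in\cL$. To this end they introduced the
projective variety
$$
\bar{\cL}:=\overline{\{\row[I_m\ F]\mid F\in\cL\}}
\subset\G(m,\C^{m+n})\subset{\mathbb P}(\wedge^m\C^{m+n}).
$$
It follows from~\cite[Theorem 2.6]{KRW} that for $d=n$, a generic
system and generic poles there are exactly $\deg\bar{\cL}$ solutions
$F\in\cL$. The products of Schubert varieties treated
in~\cite[Section 3]{KRW} have degree $d!$ divided by a product of $d$
hook lengths. We ask how much of this survives when $\cL$ has no
special shape.

\begin{prob}\label{problem}
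  Does an arbitrary subspace $\cL\subset\M$ have hook lengths? More
  specifically:
  \begin{enumerate}
  \item Can one extract $d$ numbers from $\cL$, without studying the
    boundary $\bar{\cL}-\cL$, whose product governs $\deg\bar{\cL}$?
  \item Among the constraints which are spread evenly over the rows
    and columns, which one leaves the fewest feedback laws when
    $m=n=d$?
  \end{enumerate}
\end{prob}

The next examples summarize what is known and indicate what kind of
answer can be expected.

\begin{exmp}\label{Ex-pattern}
  For a set $D$ of $d$ matrix positions let $\cL_D$ consist of the
  matrices which vanish outside $D$. If $D$ is a Young diagram then
  $\bar{\cL}_D$ is a Schubert variety, and its degree is given by the
  hook length formula. Rectangles correspond to the static output
  feedback problem of Brockett and Byrnes~\cite{BB}. For general $D$,
  Liu~\cite{Liu} conjectured that the degree is the dimension of the
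  Specht module of $D$, and proved this for several classes including
  skew shapes and forests. Pawlowski~\cite{Paw} showed that the
  conjecture fails for the $4\times4$ matrices with zero diagonal.
\end{exmp}

\begin{exmp}\label{Ex-diag}
  The space of all diagonal $n\times n$ matrices has degree $n!$, the
  number of solutions of Friedland's inverse eigenvalue
  problem~\cite{Fr}. For a subspace $\cL$ of it the multidegree
  formula of Ardila and Boocher~\cite{AB} gives
  \begin{equation}\label{bases}
    \deg\bar{\cL}=d!\cdot b(\cL),
  \end{equation}
  where $b(\cL)$ is the number of bases of the matroid formed by the
  diagonal entries, viewed as linear forms on $\cL$. Computing
  $b(\cL)$ is \#P-hard~\cite{Sn}, so an exact formula for
  $\deg\bar{\cL}$ which is easy to evaluate should not be expected.
  Anari, Oveis Gharan and Vinzant~\cite{AOV} approximate the number
  of bases of any matroid of rank $d$ within a factor $2^{O(d)}$ in
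  deterministic polynomial time.
\end{exmp}

\begin{exmp}
  For $d=2$ the degree was recently expressed through the Kronecker
  invariants of the pencil $\cL$ by Galgano, Gesmundo and
  Keneshlou~\cite{GGK}, who call $\bar{\cL}$ the Schubert
  compactification of $\cL$. For larger $d$ no such normal form is
  available. The journal version of~\cite{KRW} contains upper bounds
  in the general situation. A two-sided estimate comes from a theorem
  of Ambro and Ito~\cite{AI} (see also~\cite{FL}): the degree of any
  complex projective variety of dimension $d$ is determined within a
  factor $d!$ by the successive minima of its hyperplane bundle.
  These minima are defined through the base loci of all multiples of
  that bundle.
\end{exmp}

We now describe our answer. Give $\M$ the inner product
$\langle F,G\rangle=\tr FG^*$, choose an orthonormal basis
$Z_1,\ldots,Z_d$ of $\cL$, and put
$$
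R:=\sum_kZ_kZ_k^*,\qquad C:=\sum_kZ_k^*Z_k,\qquad \mu(\cL):=(R,C).
$$
The matrices $R$ and $C$ are positive semidefinite, have trace $d$,
and do not depend on the basis. The \emph{hook operator} of $\cL$ is
the self-adjoint map
$$
\cH_\cL:\ \cL\longrightarrow\cL,\qquad
F\longmapsto\mbox{orthogonal projection of }\tfrac12(RF+FC)
\mbox{ to }\cL .
$$
We call $\cL$ and $S\cL T$ \emph{equivalent} for $S\in GL_m$,
$T\in GL_n$. Equivalent spaces have the same
degree~\cite[Lemma 3.3]{KRW}, but their hook operators differ, so a
normalization is needed. Let $\cO(\cL)\subset\G(d,\M)$ be the closure
of the equivalence class of $\cL$.

\begin{defn}\label{hooks}
  Let $\cL_0$ minimize $\|\mu\|^2:=\tr R^2+\tr C^2$ on the compact
  set $\cO(\cL)$. The eigenvalues $h_1\leq\cdots\leq h_d$ of
  $\cH_{\cL_0}$ are the \emph{mean hook lengths} of $\cL$.
\end{defn}

These numbers turn out to be positive, rational and independent of
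the choice of $\cL_0$. For the space $\cL_D$ of
Example~\ref{Ex-pattern} they are the numbers $(r_i+c_j)/2$,
$(i,j)\in D$, where $r_i$ and $c_j$ count the elements of $D$ in row
$i$ and in column $j$. This is the usual hook length of $(i,j)$
averaged over all orderings of the rows and columns, which explains
the name.

Say that $\cL$ is \emph{split} if it is equivalent to
\begin{equation}\label{split}
  \{\diag(z_1I_{n_1},\ldots,z_dI_{n_d},0)\mid z\in\C^d\}
\end{equation}
for some $n_1,\ldots,n_d\geq1$. The last block is a rectangular zero
matrix, possibly empty.

\begin{thm}\label{main}
  Every complex subspace $\cL\subset\M$ of dimension $d\geq1$
  satisfies
  \begin{equation}\label{bounds}
    \frac{d!}{h_1\cdots h_d}\ \leq\ \deg\bar{\cL}\ \leq\
    \frac{d^d}{h_1\cdots h_d}.
  \end{equation}
  Equality holds on the left if and only if $\cL$ is split. The
  constant $d^d$ cannot be replaced by a smaller number depending
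  only on $d$.
\end{thm}

The ratio of the two bounds is $d^d/d!<e^d$, whatever $m$ and $n$
are. The same ratio occurs in van der Waerden's inequality for the
permanent, proved by Egorychev~\cite{Eg} and Falikman~\cite{Fa}, and
the answer to the second question resembles that inequality. Call
$\cL$ \emph{doubly stochastic} if $R$ and $C$ are scalar matrices,
and \emph{semistable} if $\cO(\cL)$ contains a doubly stochastic
space. By the Kempf--Ness theorem this is semistability of the
Pl\"ucker point of $\cL$ under $SL_m\times SL_n$.

\begin{cor}\label{vdW}
  If $m=n=d$ and $\cL$ is semistable then $\deg\bar{\cL}\geq n!$.
  Equality holds if and only if $\cL$ is equivalent to the space of
  diagonal matrices.
\end{cor}

Some hypothesis is necessary here, since a single row has degree one.

Several ideas in the proofs come from elsewhere. Estimating a count
by scaling to doubly stochastic position goes back to Linial,
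Samorodnitsky and Wigderson~\cite{LSW}, and the scaling of matrix
spaces to Gurvits~\cite{Gu}. Our normalization rests on the
instability theory of Kempf, Kirwan and Ness~\cite{Ke,Ki,Ne}. For
diagonal spaces \eqref{bounds} is an entropy estimate of the kind
found in~\cite{AOV}, and its left half is a relative of Ball's
inequality for zonotopes~\cite{Ba}. The use of a Gaussian density in
the lower bound is modelled on Barthe's proof of the reverse
Brascamp--Lieb inequality~\cite{Bar}. The main new step is
Theorem~\ref{analytic}, which makes such an argument work for
matrices that cannot be diagonalized simultaneously.

Section~\ref{Sec-scaling} shows that the mean hook lengths are well
defined. The inequalities \eqref{bounds} are proved in
Section~\ref{Sec-general}. Section~\ref{Sec-special} treats the
extremal spaces and some examples. In Section~\ref{Sec-algo} we
evaluate the bounds in polynomial time for spaces with a rational
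basis and return to the system \eqref{system}.

\section{Scaling of the problem}\label{Sec-scaling}

By a \emph{pair} we mean $\xi=(X,Y)$ with $X$ and $Y$ Hermitian of
sizes $m$ and $n$. Pairs carry the inner product $\tr XX'+\tr YY'$. A
pair defines a self-adjoint operator
$$
W_\xi:\ \M\longrightarrow\M,\qquad F\longmapsto\tfrac12(XF+FY),
$$
of operator norm at most $\|\xi\|$. For an operator $W$ on $\M$ let
$[W]_\cL$ be its restriction to $\cL$ followed by the orthogonal
projection to $\cL$. Thus $\cH_\cL=[W_{\mu(\cL)}]_\cL$. Computing
the trace in the basis $Z_k$ gives
\begin{equation}\label{trace}
  2\tr[W_\xi]_\cL=\langle\mu(\cL),\xi\rangle .
\end{equation}
A unit vector $F\in\cL$ is part of an orthonormal basis, so that
$R\geq FF^*$ and $C\geq F^*F$. Therefore
\begin{equation}\label{positive}
  \langle\cH_\cL F,F\rangle=\tfrac12(\tr RFF^*+\tr CF^*F)
  \geq\tr(F^*F)^2\geq 1/n .
\end{equation}
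In particular all mean hook lengths are at least $1/n$. Note also
that an equivalence with unitary $S$ and $T$ does not change the
eigenvalues of $R$, $C$ or $\cH_\cL$.

\begin{exmp}
  Consider
  $\cL=\left\{\left[\begin{smallmatrix}a&b\\0&a\end{smallmatrix}
  \right]\right\}$ with $Z_1=I_2/\sqrt2$ and with $Z_2$ the matrix
  unit $E_{12}$. Then $R=\diag(\frac32,\frac12)$ and
  $C=\diag(\frac12,\frac32)$, and $Z_1,Z_2$ are eigenvectors of
  $W_{\mu(\cL)}$ with eigenvalues $1$ and $\frac32$. By
  Corollary~\ref{balanced} below these are the mean hook lengths, and
  \eqref{bounds} reads $\frac43\leq\deg\bar{\cL}\leq\frac83$. Indeed
  the Pl\"ucker coordinates span the same space as $1,a,b,a^2$, so
  $\bar{\cL}$ is a quadric cone.
\end{exmp}

Fix a pair $\xi$ and let $\M_c$ be the sum of the eigenspaces of
$W_\xi$ with eigenvalue at least $c$. The \emph{$\xi$-weights} of
$\cL$ are the numbers $w_1\leq\cdots\leq w_d$ determined by
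$$
\#\{k\mid w_k\geq c\}=\dim(\cL\cap\M_c)\qquad\mbox{for all real }c.
$$
A basis of $\cL$ adapted to this filtration consists of matrices
$G_k\in\M_{w_k}$ whose components of eigenvalue $w_k$ are linearly
independent. Hence $2\sum w_k$ is the lowest weight of $\xi$ which
occurs in the Pl\"ucker vector $G_1\wedge\cdots\wedge G_d$.

\begin{lem}\label{filtration}
  Every space equivalent to $\cL$ is unitarily equivalent to a space
  $\cL'$ for which the eigenvalues $\alpha_1\leq\cdots\leq\alpha_d$
  of $[W_\xi]_{\cL'}$ satisfy $\alpha_k\geq w_k$ for all $k$.
\end{lem}
\begin{proof}
  Use unitary coordinates in which $X$ and $Y$ are diagonal with
  decreasing entries. Any $S\cL T$ is unitarily equivalent to a space
  $\cL'=S'\cL T'$ with $S'$ upper and $T'$ lower triangular. The map
  $F\mapsto S'FT'$ preserves each $\M_c$, so
  $\dim(\cL'\cap\M_{w_k})\geq d-k+1$. The claim follows from the
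  Courant--Fischer theorem.
\end{proof}

The first consequence is a case of the Kirwan--Ness inequality.

\begin{cor}\label{balanced}
  If $RF+FC\in\cL$ for all $F\in\cL$, then $\cL$ itself minimizes
  $\|\mu\|$ on $\cO(\cL)$.
\end{cor}
\begin{proof}
  Take $\xi=\mu(\cL)$. As $\cL$ is invariant under $W_\xi$, its
  $\xi$-weights are the eigenvalues of $\cH_\cL$, and
  $2\sum w_k=\|\xi\|^2$ by \eqref{trace}. For $\cL'$ as in the lemma
  we get $\langle\mu(\cL'),\xi\rangle\geq\|\xi\|^2$ and so
  $\|\mu(\cL')\|\geq\|\xi\|$.
\end{proof}

Let $\gamma$ be the minimum of $\|\mu\|$ on $\cO(\cL)$. It is
positive because $\tr R=d$. By \eqref{trace}, $\mu$ is the moment map
for the action of $GL_m\times GL_n$ on
$\G(d,\M)\subset{\mathbb P}(\wedge^d\M)$. Whenever the infimum of the
norm of a moment map on an orbit in projective space is positive, it
equals the maximum, over all $\xi$ of norm one, of the lowest weight
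of $\xi$ in the given vector. This is due to Kempf, Kirwan and Ness;
see also~\cite[Theorem 11.1]{GRS}. In our notation it says:

\begin{thm}[\cite{Ke,Ki,Ne}]\label{KKN}
  There is a pair $\xi$ with $\|\xi\|=\gamma$ such that the
  $\xi$-weights of $\cL$ satisfy $2\sum w_k=\gamma^2$.
\end{thm}

\begin{lem}\label{stable}
  Let $\xi=(X,Y)$ be as in Theorem~\ref{KKN}. Let $\cL'\in\cO(\cL)$
  and write $\|\mu(\cL')\|^2=\gamma^2+\delta^2$ with $\delta\geq0$.
  Then the eigenvalues $\theta_1\leq\cdots\leq\theta_d$ of
  $\cH_{\cL'}$ satisfy
  $$
  |\theta_k-w_k|\leq\delta+\delta^2 .
  $$
  In particular $h_k=w_k$ for every choice of $\cL_0$ in
  Definition~\ref{hooks}. Moreover $\xi=\mu(\cL_0)$ for some
  minimizer $\cL_0$, so $X$ and $Y$ are positive semidefinite of
  trace $d$.
\end{lem}
\begin{proof}
  By continuity and unitary invariance we may assume that $\cL'$ is
  as in Lemma~\ref{filtration}. Put $\mu'=\mu(\cL')$. By
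  \eqref{trace},
  $$
  \|\mu'-\xi\|^2=2\gamma^2+\delta^2-4\sum_k\alpha_k
  =\delta^2-4\sum_k(\alpha_k-w_k).
  $$
  All terms of the last sum are nonnegative. Thus
  $\|\mu'-\xi\|\leq\delta$ and $0\leq\alpha_k-w_k\leq\delta^2/4$. The
  operator $\cH_{\cL'}-[W_\xi]_{\cL'}=[W_{\mu'-\xi}]_{\cL'}$ has norm
  at most $\delta$, so $|\theta_k-\alpha_k|\leq\delta$. This proves
  the estimate. For the last assertion take a convergent sequence of
  such spaces $\cL'$ with $\delta\to0$.
\end{proof}

The mean hook lengths therefore have two descriptions. They are the
weights of a filtration of $\cL$, and they are the eigenvalues of a
hook operator. The first gives the upper bound in \eqref{bounds} and
the second gives the lower bound.

\section{The degree of $\bar{\cL}$ for an arbitrary subspace}
\label{Sec-general}

Up to sign, the Pl\"ucker coordinates of $\row[I_m\ F]$ are the
minors of $F$ of all sizes, including the empty minor $1$.

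\begin{thm}\label{upper}
  One has $\deg\bar{\cL}\leq d^d/(h_1\cdots h_d)$.
\end{thm}
\begin{proof}
  Let $\xi$ be as in Theorem~\ref{KKN}. After a unitary change of
  coordinates $X=\diag(x_i)$ and $Y=\diag(y_j)$. By
  Lemma~\ref{stable} we have $x_i,y_j\geq0$ and
  $\sum x_i=\sum y_j=d$, and $\cL$ has a basis $G_k\in\M_{h_k}$.

  Give the variable $z_k$ the weight $h_k$. The $(i,j)$ entry of
  $F=\sum z_kG_k$ involves only variables of weight at most
  $(x_i+y_j)/2$. A term in the expansion of a minor uses each row and
  each column at most once, so its monomials have weight at most
  $(\sum x_i+\sum y_j)/2=d$. All exponents occurring in the Pl\"ucker
  coordinates thus lie in the simplex
  $$
  \Sigma=\Big\{a\in{\mathbb R}^d_{\geq0}\ \Big|\
  \sum h_ka_k\leq d\Big\}.
  $$
  Now $d$ generic hyperplanes meet $\bar{\cL}$ in $\deg\bar{\cL}$
  distinct points, all lying in the dense open subset of $\cL$ where
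  $z_1\cdots z_d\neq0$. By the Bernstein--Kushnirenko
  theorem~\cite{Be} their number is at most
  $d!\,{\rm vol}(\Sigma)=d^d/(h_1\cdots h_d)$.
\end{proof}

The lower bound holds in a stronger form, which requires no scaling.

\begin{thm}\label{analytic}
  Every complex subspace $\cL\subset\M$ of dimension $d\geq 1$
  satisfies
  $$
  \deg\bar{\cL}\geq\frac{d!}{\det\cH_\cL}.
  $$
  If equality holds then $\cL$ is split.
\end{thm}

We write the degree as a volume and are then free to change the
K\"ahler potential by a bounded function. For $m=n=1$ we use the
potential whose area form on $\C\subset\pn{1}$ is Gaussian. It is
$f(|z|^2)$, where
$$
f(x):=\int_0^x\frac{1-e^{-s}}{s}\,ds
=\sum_{j\geq1}\frac{(-1)^{j-1}}{j\cdot j!}\,x^j .
$$
The function $f$ is entire, and $f(x)-\log(1+x)$ is bounded for
$x\geq0$. In general we apply $f$ to the squared singular values.

\begin{proof}[Proof of Theorem~\ref{analytic}]
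  Consider the smooth functions
  $$
  u(F):=\tr f(FF^*),\qquad v(F):=\log\det(I_m+FF^*)
  $$
  on $\cL$. Their difference is bounded, and $v\to\infty$ as
  $\|F\|\to\infty$. Write $dd^c=\frac{i}{2\pi}\partial\bar\partial$.

  \medskip\noindent(i) \emph{The Levi form of $u$.} For fixed $F$ the
  operators $P_FZ:=FF^*Z$ and $Q_FZ:=ZF^*F$ on $\M$ are self-adjoint
  and commute. Cyclic invariance of the trace gives
  $$
  \frac{\partial^2}{\partial s\,\partial\bar s}\Big|_{s=0}
  \tr\big((F+sZ)(F+sZ)^*\big)^j
  =j\sum_{a+b=j-1}\langle P_F^aQ_F^bZ,Z\rangle .
  $$
  Summing over $j$, the Levi form of $u$ at $F$ is
  $\langle K_FZ,Z\rangle$, where $K_F=\kappa(P_F,Q_F)$ and
  $$
  \kappa(x,y)=\frac{e^{-y}-e^{-x}}{x-y}
  =e^{-(x+y)/2}\;\frac{\sinh((x-y)/2)}{(x-y)/2}.
  $$
  The last fraction is read as $1$ when $x=y$, and it exceeds $1$ for
  all other real $x,y$. Hence $K_F$ is positive definite, $u$ is
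  plurisubharmonic, and
  \begin{equation}\label{logK}
    \log K_F=-\tfrac12(P_F+Q_F)+N_F,\qquad N_F\geq0,\quad
    \ker N_F=\ker(P_F-Q_F).
  \end{equation}

  \medskip\noindent(ii) \emph{Comparison with the degree.} By the
  Cauchy--Binet formula $e^v$ is the squared norm of the Pl\"ucker
  vector of $[I_m\ F]$. So $dd^cv$ is the Fubini--Study form and
  $\int_\cL(dd^cv)^d=\deg\bar{\cL}$. We compare the two potentials by
  a standard argument (cf.~\cite{Ta}). Fix a ball
  $\Omega\subset\cL$ and $\varepsilon>0$, and choose a constant $c$
  with $u+c>(1+\varepsilon)v+1$ on $\Omega$. Let $\tilde u$ be a
  regularized maximum of $u+c$ and $(1+\varepsilon)v$, that is, a
  smooth plurisubharmonic function which equals the larger of the two
  wherever they differ by more than $1$. Then $\tilde u=u+c$ on
  $\Omega$, and $\tilde u=(1+\varepsilon)v$ outside a compact set. By
  Stokes' theorem
  $$
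  \int_\Omega(dd^cu)^d\leq\int_\cL(dd^c\tilde u)^d
  =(1+\varepsilon)^d\deg\bar{\cL}.
  $$
  Since $\Omega$ and $\varepsilon$ are arbitrary, we obtain
  \begin{equation}\label{integral}
    \deg\bar{\cL}\geq\int_\cL(dd^cu)^d
    =\frac{d!}{\pi^d}\int_\cL\det[K_F]_\cL\,dF,
  \end{equation}
  where $dF$ is Lebesgue measure in orthonormal coordinates.

  \medskip\noindent(iii) \emph{The integrand.} Let $Z_1,\ldots,Z_d$
  be an orthonormal eigenbasis of $[K_F]_\cL$. Jensen's inequality
  gives
  $\log\langle K_FZ_k,Z_k\rangle\geq\langle(\log K_F)Z_k,Z_k\rangle$,
  with equality only if $Z_k$ is an eigenvector of $K_F$. Together
  with \eqref{logK} this shows
  \begin{equation}\label{chain}
    \log\det[K_F]_\cL\ \geq\ \tr[\log K_F]_\cL\ \geq\
    -\tfrac12\tr[P_F+Q_F]_\cL .
  \end{equation}
  By \eqref{trace}, applied to the pair $(FF^*,F^*F)$, the right side
  equals
  $$
  -\tfrac12(\tr RFF^*+\tr CF^*F)=-\langle\cH_\cL F,F\rangle .
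  $$
  Therefore
  $$
  \deg\bar{\cL}\geq\frac{d!}{\pi^d}\int_\cL
  e^{-\langle\cH_\cL F,F\rangle}\,dF=\frac{d!}{\det\cH_\cL}.
  $$

  \medskip\noindent(iv) \emph{Equality.} If equality holds then, by
  continuity, both inequalities in \eqref{chain} are equalities for
  every $F\in\cL$. The first shows that $\cL$ is invariant under
  $K_F$, hence under $\log K_F$. The second shows that
  $\cL\subset\ker N_F$. By \eqref{logK} we get
  $FF^*Z=ZF^*F\in\cL$ for $F,Z\in\cL$, and by polarization
  $$
  FG^*Z=ZG^*F\in\cL\qquad\mbox{for all }F,G,Z\in\cL .
  $$
  Each operator $Z\mapsto FG^*Z$ on $\cL$ is thus both a left and a
  right multiplication, so any two of them commute. The family is
  also closed under adjoints, and therefore has a common orthonormal
  eigenbasis $Z_1,\ldots,Z_d$. For $k\neq l$ the matrix
  $Z_kZ_k^*Z_l=Z_lZ_k^*Z_k$ is a multiple of $Z_l$ and a multiple of
  $Z_k$, so it vanishes. Pairing it with $Z_l$ gives $Z_k^*Z_l=0$ and
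  $Z_lZ_k^*=0$. The column spaces of the $Z_k$ are mutually
  orthogonal, and so are their row spaces. Hence $\cL$ is split.
\end{proof}

To apply this to a minimizer $\cL_0$ we must pass to a limit.

\begin{lem}\label{limit}
  Let $\cL_1,\cL_2,\ldots$ be equivalent to $\cL$ and converge to
  $\cL_0$. Then $\deg\bar{\cL}_0\leq\deg\bar{\cL}$. If equality
  holds, then the limit of every convergent sequence of points
  $p_t\in\bar{\cL}_t$ lies in $\bar{\cL}_0$.
\end{lem}
\begin{proof}
  The Chow variety of effective $d$-cycles of degree $\deg\bar{\cL}$
  is compact. So a subsequence of the $\bar{\cL}_t$ converges to a
  cycle of that degree, whose support contains all limits of points
  $p_t\in\bar{\cL}_t$. In particular it contains $\cL_0$, and
  $\bar{\cL}_0$ is one of its components. If the degrees agree there
  is no other component.
\end{proof}

For $\cL_0$ as in Definition~\ref{hooks} we conclude that
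\begin{equation}\label{lower}
  \deg\bar{\cL}\geq\deg\bar{\cL}_0\geq\frac{d!}{\det\cH_{\cL_0}}
  =\frac{d!}{h_1\cdots h_d}.
\end{equation}
With Theorem~\ref{upper} this proves \eqref{bounds}.

\section{The degree of $\bar{\cL}$ in the extremal and other special
  cases}\label{Sec-special}

We begin with the two remaining assertions of Theorem~\ref{main}.

\begin{thm}\label{equality}
  One has $\deg\bar{\cL}=d!/(h_1\cdots h_d)$ if and only if $\cL$ is
  split.
\end{thm}
\begin{proof}
  For the space \eqref{split} the matrices $R$ and $C$ are diagonal
  and equal to $1/n_k$ on the $k$th block. Corollary~\ref{balanced}
  gives $h_k=1/n_k$. The closure of this space consists of the points
  \begin{equation}\label{splitpoints}
    \row\big[\diag(a_1I_{n_1},\ldots,a_dI_{n_d},I)\ \
    \diag(b_1I_{n_1},\ldots,b_dI_{n_d},0)\big]
  \end{equation}
  with $(a_k:b_k)\in\pn{1}$. It is $(\pn{1})^d$ embedded with
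  multidegree $(n_1,\ldots,n_d)$, so its degree is
  $d!\,n_1\cdots n_d$, as claimed.

  Conversely assume equality throughout \eqref{lower}. By
  Theorem~\ref{analytic} the space $\cL_0$ is split. After applying a
  fixed equivalence we have spaces $\cL_t$, all equivalent to $\cL$,
  which converge to a space $\cL_0$ of the form \eqref{split} with
  $\deg\bar{\cL}_0=\deg\bar{\cL}$. Let $J_k\in\cL_0$ be the identity
  matrix of the $k$th block. We claim that for large $t$ the space
  $\cL_t$ contains a matrix of rank $n_k$ which tends to $J_k$. It is
  enough to treat $k=1$.

  Choose linear parametrizations $F_t:\C^d\to\cL_t$ converging to
  $z\mapsto\sum z_kJ_k$. For $z'=(z_2,\ldots,z_d)$ in the closed unit
  ball write
  $$
  F_t(1,z')=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix},
  \qquad U_t(z'):=G_{22}-G_{21}G_{11}^{-1}G_{12},
  $$
  with $G_{11}$ of size $n_1\times n_1$. Then $U_t(z')$ converges
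  uniformly to $\diag(z_2I_{n_2},\ldots,z_dI_{n_d},0)$. Mark one
  diagonal position in each of the blocks $2,\ldots,d$, and let
  $\Phi_t(z')\in\C^{d-1}$ list the marked entries of $U_t(z')$. Since
  $\Phi_t$ converges uniformly to the identity, Brouwer's theorem
  applied to $z'\mapsto z'-\Phi_t(z')$ yields zeros $z'_t\to0$ of
  $\Phi_t$.

  From now on take $z'=z'_t$. Then $F_t(1,z'_t)\to J_1$ and
  $\sigma_t:=\|U_t\|\to0$, and the claim will follow if $\sigma_t=0$
  for large $t$. Otherwise a subsequence of $U_t/\sigma_t$ converges
  to a matrix $U\neq0$ whose marked entries vanish. By row
  operations, the point $\row[I_m\ \ \sigma_t^{-1}F_t(1,z'_t)]$ of
  $\bar{\cL}_t$ equals
  $$
  \row\begin{bmatrix}
    \sigma_tG_{11}^{-1}&0&I&G_{11}^{-1}G_{12}\\
    -G_{21}G_{11}^{-1}&I&0&U_t/\sigma_t\end{bmatrix},
  \quad\mbox{which tends to}\quad
  \row\begin{bmatrix}0&0&I&0\\0&I&0&U\end{bmatrix}.
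  $$
  By Lemma~\ref{limit} the limit has the form \eqref{splitpoints}.
  This forces $U=\diag(c_2I_{n_2},\ldots,c_dI_{n_d},0)$ for some
  scalars $c_k$. The marked entries show that all $c_k$ vanish, a
  contradiction. The claim is proved.

  For large $t$ the $d$ matrices so obtained form a basis of $\cL_t$.
  Their ranks are $n_1,\ldots,n_d$, and their sum has rank at least
  $\sum n_k$ because it is close to $\sum J_k$. Their column spaces
  are therefore independent, and so are their row spaces. Thus
  $\cL_t$, and with it $\cL$, is split.
\end{proof}

\begin{exmp}
  Let $m=n\geq d$, let $\zeta$ be a primitive $n$th root of unity,
  and let $\cL$ have the orthonormal basis
  $Z_k=n^{-1/2}\diag(\zeta^k,\zeta^{2k},\ldots,\zeta^{nk})$,
  $1\leq k\leq d$. Then $R=C=(d/n)I_n$ and all $h_k$ equal $d/n$. By
  the Vandermonde determinant any $d$ diagonal entries are
  independent on $\cL$. So \eqref{bases} gives
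  $$
  h_1\cdots h_d\cdot\deg\bar{\cL}
  =d^d\,\frac{n(n-1)\cdots(n-d+1)}{n^d},
  $$
  which tends to $d^d$ as $n\to\infty$. This completes the proof of
  Theorem~\ref{main}.
\end{exmp}

In the following two situations the bounds are completely explicit.

\begin{cor}
  Let $D$ be any set of $d\geq1$ matrix positions, with $r_i$
  elements in row $i$ and $c_j$ elements in column $j$. Then
  $$
  d!\prod_{(i,j)\in D}\frac{2}{r_i+c_j}\ \leq\ \deg\bar{\cL}_D\ \leq\
  d^d\prod_{(i,j)\in D}\frac{2}{r_i+c_j}.
  $$
\end{cor}
\begin{proof}
  Here $R=\diag(r_i)$ and $C=\diag(c_j)$. Each matrix unit $E_{ij}$
  is an eigenvector of $W_{\mu(\cL_D)}$ with eigenvalue
  $(r_i+c_j)/2$, and Corollary~\ref{balanced} applies.
\end{proof}

\begin{cor}\label{semistable}
  If $\cL$ is semistable then all its mean hook lengths equal
  $d(m+n)/(2mn)$, and
  $$
  \frac{d!}{d^d}\left(\frac{2mn}{m+n}\right)^d\leq\deg\bar{\cL}
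  \leq\left(\frac{2mn}{m+n}\right)^d .
  $$
\end{cor}
\begin{proof}
  Scalar matrices have the least norm among Hermitian matrices of
  given trace. So a doubly stochastic space in $\cO(\cL)$ is a
  minimizer, and it has $R=(d/m)I_m$ and $C=(d/n)I_n$.
\end{proof}

The upper bound here already follows from B\'ezout's theorem; the
point of the corollary is the lower bound. For $m=n=d$ that bound is
$n!$, and a split space must have $n_1=\cdots=n_d=1$. This proves
Corollary~\ref{vdW}.

\begin{exmp}
  A space spanned by mutually orthogonal unitary matrices is doubly
  stochastic. By Schur's lemma so is any space preserved by a group
  which acts unitarily and irreducibly on both $\C^m$ and $\C^n$. The
  $n\times n$ Hankel matrices are the bilinear forms
  $(p,q)\mapsto\ell(pq)$ on binary forms of degree $n-1$, where
  $\ell$ is a linear functional. The action of $SU(2)$ shows that
  they form a semistable space of dimension $2n-1$. The Hankel
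  constraint, and the equivalent Toeplitz constraint, therefore have
  degree between $(n/e)^{2n-1}$ and $n^{2n-1}$.
\end{exmp}

\section{Computing the bounds}\label{Sec-algo}

For a general space the minimizer $\cL_0$ is not known explicitly. By
Theorem~\ref{analytic} and Lemma~\ref{stable} an approximate
minimizer serves almost as well.

\begin{thm}\label{algo}
  There is a deterministic algorithm which, given a basis of $\cL$
  with rational entries and a rational $0<\varepsilon\leq1$, computes
  a rational number $\Lambda$ with
  $$
  \Lambda\leq\deg\bar{\cL}\leq(1+\varepsilon)\frac{d^d}{d!}\,\Lambda
  $$
  in time polynomial in the input length and $1/\varepsilon$.
\end{thm}

As $d^d/d!\leq e^{d-1}$, the choice $\varepsilon=1$ gives the factor
$e^d$. The algorithm is gradient descent for the Kempf--Ness
function. Its convergence to the minimum of $\|\mu\|$ was proved by
Hirai and Sakabe~\cite{HS}, and a rate by Do\u{g}an, Sakabe and
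Walter~\cite{DSW}. We include a short analysis in order to control
the size of the numbers. It measures progress with highest weight
vectors, a method taken from~\cite{BFG}.

After clearing denominators, the basis $F_1,\ldots,F_d$ is integral.
Let $\Gamma$ be its Gram matrix, identify $\M$ with
$\C^m\otimes\C^n$, and put
$$
\Theta:=\sum_\pi\sgn(\pi)\,F_{\pi(1)}\otimes\cdots\otimes F_{\pi(d)}
\in\M^{\otimes d},\qquad\mbox{so that }\ \|\Theta\|^2=d!\det\Gamma .
$$
We use the following theorem of Mumford.

\begin{thm}[{\cite[Appendix]{Ne}}]\label{Mumford}
  The decreasingly ordered spectra of $(R,C)$, taken over all spaces
  in $\cO(\cL)$, form a convex polytope in ${\mathbb R}^{m+n}$ with
  rational vertices. Each rational point of it has the form
  $(\lambda,\nu)/k$, where $\lambda,\nu$ are partitions of $kd$ and
  $\Theta^{\otimes k}$ is not orthogonal to the isotypic component
  $\V\subset\M^{\otimes kd}$ of highest weight $(\lambda,\nu)$ for
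  $GL_m\times GL_n$.
\end{thm}

This theorem holds for every complex $\cL$. The point of least norm
in a rational polytope is rational, and here it is the spectrum
$(x,y)$ of the pair $\xi$ in Lemma~\ref{stable}. Each $h_k$ has the
form $(x_i+y_j)/2$, so the mean hook lengths are always rational.

\begin{lem}\label{progress}
  Let $\eta_t=(P_t,Q_t)$, $0\leq t<N$, be pairs. Apply the maps
  $F\mapsto e^{P_t}Fe^{Q_t}$ successively to an integral basis of
  $\cL$, and let $\Gamma_N$ be the Gram matrix of the resulting
  basis. Then
  $$
  \tfrac12\log\det\Gamma_N\geq-2d\log(mn)-\gamma\sum_t\|\eta_t\| .
  $$
\end{lem}
\begin{proof}
  Apply Theorem~\ref{Mumford} to the point of least norm, so that
  $\|(\lambda,\nu)\|=k\gamma$. Let $e_\lambda\in(\C^m)^{\otimes kd}$
  be the tensor product of the vectors
  $\sum_\pi\sgn(\pi)e_{\pi(1)}\otimes\cdots\otimes e_{\pi(l)}$, where
  $l$ runs through the column lengths of $\lambda$. Define $e_\nu$ in
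  the same way. By Schur--Weyl duality $\V$ is spanned by the vectors
  $gw$, where $g\in GL_m\times GL_n$ and $w$ arises from
  $e_\lambda\otimes e_\nu$ by permuting the tensor factors of
  $e_\lambda$ and those of $e_\nu$. Such a $w$ has entries $0,\pm1$,
  so $\|w\|\leq(mn)^{kd/2}$.

  For some $w$ the polynomial
  $g\mapsto\langle gw,\Theta^{\otimes k}\rangle$ in the entries of
  $g$ is nonzero. Its coefficients are integers. By Parseval's
  identity it has modulus at least $1$ at some $g$, possibly
  singular, all of whose entries have modulus $1$. The vector $w'=gw$
  lies in $\V$ by continuity, and $\|w'\|\leq(mn)^{3kd/2}$.

  The $t$th map acts on $\M^{\otimes kd}$ by a positive self-adjoint
  operator $a_t$ which preserves $\V$. All weights of $\V$ have norm
  at most $k\gamma$, so $a_t^{-1}$ has norm at most
  $e^{k\gamma\|\eta_t\|}$ on $\V$. If $\Theta_N$ is the tensor formed
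  from the final basis, then
  $$
  1\leq|\langle w',\Theta^{\otimes k}\rangle|
  =|\langle a_{N-1}^{-1}\cdots a_0^{-1}w',\Theta_N^{\otimes k}\rangle|
  \leq(mn)^{3kd/2}\,e^{k\gamma\sum\|\eta_t\|}\,\|\Theta_N\|^k .
  $$
  Take $k$th roots and use $\|\Theta_N\|^2=d!\det\Gamma_N$ and
  $d!\leq(mn)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{algo}]
  For a rational basis we have
  $R=\sum_{k,l}(\Gamma^{-1})_{kl}F_kF_l^T$, a similar formula for
  $C$, and
  $\det\cH_\cL=\det(\langle W_{\mu(\cL)}F_k,F_l\rangle)/\det\Gamma$.
  All of these are computed exactly in polynomial time.

  Let $M\geq10d$ be an integer to be chosen below, and put $\tau=1/M$
  and $N=M^2$. Start with an integral basis of $\cL^{(0)}:=\cL$. At
  step $t$, for $0\leq t<N$, compute $\mu_t:=\mu(\cL^{(t)})$ and
  round its entries down to multiples of $\tau/(m+n)$. This gives a
  pair $\xi_t=(X_t,Y_t)$ with $\|\xi_t-\mu_t\|\leq\tau$. Obtain a
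  basis of $\cL^{(t+1)}$ by applying to the current basis the map
  $$
  A_t:\ F\longmapsto(I-\tau X_t)F(I-\tau Y_t).
  $$
  Since $\gamma\leq\|\mu_t\|\leq\sqrt2\,d$, we have
  $\tau\|\xi_t\|\leq1/5$, and both factors are positive definite. The
  output is
  $$
  \Lambda:=\max_{t<N}\ d!/\det\cH_{\cL^{(t)}} .
  $$
  Theorem~\ref{analytic} shows that $\Lambda\leq\deg\bar{\cL}$.

  In what follows the constants in $O(\cdot)$ are absolute. Let
  $\Gamma_t$ be the Gram matrix at step $t$ and put
  $\phi_t:=\frac12\log\det\Gamma_t$. In operator norm
  $A_t^2=1-4\tau W_{\xi_t}+O(\tau^2d^2)$. Using $\log x\leq x-1$ and
  \eqref{trace} we find
  $$
  \phi_{t+1}-\phi_t=\tfrac12\log\det[A_t^2]_{\cL^{(t)}}
  \leq-\tau\|\mu_t\|^2+O(\tau^2d^3).
  $$
  Lemma~\ref{progress} applies with
  $\eta_t=(\log(I-\tau X_t),\log(I-\tau Y_t))$, and
  $\|\eta_t\|\leq\tau\|\mu_t\|+O(\tau^2d^2)$. Comparing the two
  estimates for $\phi_N$ gives
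  $$
  \tau\sum_{t<N}\|\mu_t\|\,(\|\mu_t\|-\gamma)
  \leq\phi_0+2d\log(mn)+O(d^3).
  $$
  Now $\|\mu_t\|^2-\gamma^2\leq2\|\mu_t\|(\|\mu_t\|-\gamma)$. Hence
  for some $t<N$,
  $$
  \delta^2:=\|\mu_t\|^2-\gamma^2
  =O\big((\phi_0+d\log(mn)+d^3)/M\big).
  $$
  By Hadamard's inequality $\phi_0$ is polynomial in the input
  length, so a polynomially bounded $M$ ensures
  $\delta\leq\varepsilon/(4dn)$. By Lemma~\ref{stable} and
  \eqref{positive} the eigenvalues of $\cH_{\cL^{(t)}}$ then satisfy
  $\theta_k\leq h_k+2\delta\leq(1+\varepsilon/(2d))h_k$. Thus
  $\det\cH_{\cL^{(t)}}\leq(1+\varepsilon)h_1\cdots h_d$, and
  Theorem~\ref{upper} gives the required upper bound.

  Finally, each step multiplies the basis by matrices whose entries
  are at most $2$ in modulus and have the common denominator
  $M^2(m+n)$. The bit length of the basis therefore grows at most
  linearly with $t$.
\end{proof}

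We close by restating the results for the system \eqref{system}.

\begin{thm}
  Let $\cL$ be any $n$-dimensional space of complex $m\times n$
  matrices, with mean hook lengths $h_1,\ldots,h_n$. For generic
  $E,A,B,H$ and a generic set of $n$ poles, the number of complex
  feedback laws $F\in\cL$ which assign these poles lies between
  $n!/(h_1\cdots h_n)$ and $n^n/(h_1\cdots h_n)$. If $\cL$ is given
  by a rational basis, this number can be approximated within a
  factor $e^n$ in deterministic polynomial time. If $m=n$ and $\cL$
  is semistable, the number exceeds $n!$ unless $\cL$ is equivalent
  to the space of diagonal matrices.
\end{thm}
\begin{proof}
  By~\cite[Theorem 2.6]{KRW} the closed loop polynomial defines a
  finite morphism $\bar{\cL}\to\pn{n}$ of degree $\deg\bar{\cL}$. In
  characteristic zero its generic fiber is reduced, and it avoids
  $\bar{\cL}-\cL$, which has dimension less than $n$. Now apply
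  Theorem~\ref{main}, Theorem~\ref{algo} and Corollary~\ref{vdW}.
\end{proof}

\end{document}
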